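# Randomized Dual Stepsizes Make the Fixed-Penalty Augmented Lagrangian Method Locally Superlinear for Piecewise Linear-Quadratic Models under Strong Variational Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented Lagrangian method (ALM) is shown to converge locally at an R-superlinear rate, with probability one, when its penalty parameter is held fixed and only the scalar stepsize of the multiplier update is varied. The stepsizes come from a randomized rule that uses nothing but recent residuals. The result holds under strong variational sufficiency for generalized nonlinear programs with $\mathcal C^2$ data and a piecewise linear-quadratic model function. It therefore covers classical nonlinear programming under the strong second-order condition, with no constraint qualification or strict complementarity. The R-order exceeds one when second derivatives are Lipschitz, and quadratic programs are solved in finitely many iterations when the subproblems are solved exactly. A general criterion, consisting of a dual error bound and a piecewise linear expansion, extends the superlinear rate to second-order cone constraints away from the apex and to strictly complementary semidefinite constraints. An example shows that no stepsize sequence fixed in advance can be superlinear from all nearby starting points.

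**Keywords:** *augmented Lagrangians, multiplier methods, dual stepsizes, superlinear convergence, finite termination, strong variational sufficiency, piecewise linear-quadratic functions, Ritz values*

## 1 Introduction

Hestenes [14] and Powell [19] introduced the method of multipliers so that constraints could be enforced without sending a penalty parameter to infinity. The established theory attaches a price to this. A bounded parameter gives linear convergence. A superlinear rate is obtained by letting the parameter grow after all [21], or by replacing the multiplier update with one of Newton type [4]. This paper establishes a third possibility, in which the penalty parameter, the subproblems and the direction of the update stay as they are. Only the length of the update changes.

We work in Rockafellar's format of generalized nonlinear programming [23],

$$(P)\qquad \text{minimize } f_0(x)+g(F(x)) \text{ over } x\in\mathbb R^n,$$

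where $f_0$ and $F:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^2$ and the model function $g$ is closed, proper and convex. Put $L(x,y)=f_0(x)+y\cdot F(x)$. The augmented Lagrangian is

$$l_r(x,y)=f_0(x)+g^r\big(F(x)+\tfrac1r y\big)-\tfrac1{2r}|y|^2,\qquad g^r(z)=\min_{z'}\big\{g(z')+\tfrac r2|z'-z|^2\big\},\tag{1.1}$$

and the method with fixed penalty parameter $r$ is

$$x^{k+1}\approx\operatorname*{argmin}_{x\in\mathcal X}l_r(x,y^k),\qquad y^{k+1}=y^k+r_k'\nabla_y l_r(x^{k+1},y^k).\tag{1.2}$$

Separating the stepsize $r_k'$ from the penalty parameter is a distinctive feature of [23]. That paper asks whether this can help convergence and, drawing on Pennanen's analysis of relaxed proximal steps [18], recommends $r_k'=r-\bar r$ for a threshold $\bar r$. We show that the same freedom can change the order of convergence.

**Variational sufficiency and local duality.** Let $(\bar x,\bar y)$ satisfy $\nabla_xL(\bar x,\bar y)=0$ and $\bar y\in\partial g(F(\bar x))$. By [22, Theorem 2], *strong variational sufficiency* at level $\bar r$ holds exactly when $l_{\bar r}(\cdot,y)$ is strongly convex near $\bar x$, uniformly for $y$ near $\bar y$. The property persists at higher levels. In classical nonlinear programming it is the strong second-order sufficient condition [22, Example 1].

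Assume this property, fix $r>\bar r$, and put $c=r-\bar r$. Take compact convex neighborhoods $\mathcal X$ of $\bar x$ and $\mathcal Y$ of $\bar y$ on which both $l_{\bar r}$ and $l_r$ are strongly convex in $x$ with a modulus $s>0$. Define

$$\widehat h(y)=\min_{x\in\mathcal X}l_{\bar r}(x,y),\qquad P(y)=\operatorname*{argmax}_{y'\in\mathcal Y}\big\{\widehat h(y')-\tfrac1{2c}|y'-y|^2\big\},\qquad G=I-P.\tag{1.3}$$

The zeros of $G$ form the set $Z=\operatorname{argmax}_{\mathcal Y}\widehat h$. Near $\bar y$, this is the set of Lagrange multipliers for $\bar x$ [23, (3.1)].

A mapping will be called *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral cones covering the space. We use two conditions.

**(A1)** There is $\kappa\ge1$ with $\operatorname{dist}(y,Z)\le\kappa|G(y)|$ for $y$ near $\bar y$.

**(A2)** For every $\hat y\in Z$ near $\bar y$ there is a piecewise linear $D$ with
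$$\nabla g^r\big(F(\bar x)+\tfrac1r\hat y+z\big)=\hat y+D(z)+o(|z|).$$

Condition (A1) follows from the growth condition behind the linear rates in [23]. Both conditions hold automatically when $g$ is piecewise linear-quadratic.

**Algorithm.** Write $r'_k=ct_k$, so that

$$y^{k+1}=y^k+t_ku^k\quad\text{for the residual}\quad u^k=c\nabla_yl_r(x^{k+1},y^k).$$

A *unit step*, $t_k=1$, is the step recommended in [23]. We accept $x^{k+1}\in\mathcal X$ when

$$\Big(2c\big[l_r(x^{k+1},y^k)-\min\nolimits_{\mathcal X}l_r(\cdot,y^k)\big]\Big)^{1/2}\le\tfrac12\min\{|u^k|,|u^k|^2\}.\tag{1.4}$$

This is a variant of [23, (1.15c)]. Its left side is at most $\sqrt{c/s}\,|\nabla_xl_r(x^{k+1},y^k)|$. The inner solver may be any deterministic function of the history that meets (1.4).

The iterations are grouped into cycles. Each cycle begins with an independent draw of an integer triple

$$(N,p,q),\qquad N\ge m,\quad 1\le p\le m,\quad 0\le q\le p.$$

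The distribution is fixed, gives every triple positive probability, and gives $N$ a finite mean. It is otherwise arbitrary. Number the residuals within the cycle as $u_0,u_1,\dots$. There are three stages.

1. *Observation.* Take $N$ unit steps, and put
$$\tau=\max_{0\le k\le N}\frac{|u_k|+\cdots+|u_N|}{|u_k|}.$$

2. *Sweep.* Skip this stage if $q=0$ or if any of its tests fails. Test that $u_0,\dots,u_N$ are nonzero and that $u_{N-p},\dots,u_{N-1}$ are linearly independent. Find the coefficients minimizing $|u_N+\sum_{i=0}^{p-1}\pi_iu_{N-p+i}|$. Test that the polynomial $\zeta^p+\sum_{i=0}^{p-1}\pi_i\zeta^i$ has real roots $\zeta_1<\cdots<\zeta_p$ with $\zeta_q<1-1/(2\tau)$. Then take $q$ steps with
$$t=\frac1{1-\zeta_1},\ \dots,\ \frac1{1-\zeta_q}.$$

3. *Recovery.* Take unit steps, possibly none, until the residual has norm at most $|u_0|/2$.

The last iterate of a cycle is the first of the next. If a residual vanishes, the method has terminated, and we regard it as idling from then on with zero residuals.

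**Theorem 1.1** (superlinear convergence at a fixed penalty)**.** *Let strong variational sufficiency hold at $(\bar x,\bar y)$ at a level $\bar r<r$, along with* (A1) *and* (A2). *Let $y^0$ be close enough to $\bar y$. Then, for every outcome of the draws, the stepsizes are positive and bounded, $x^k\to\bar x$, and $y^k\to\hat y$ for some $\hat y\in Z$. With probability one, the errors $\Delta_k=|x^{k+1}-\bar x|+|y^k-\hat y|$ have the following properties.*

(a) *They converge R-superlinearly: $\Delta_k^{1/k}\to0$.*

(b) *If the second derivatives of $f_0$ and $F$ are Lipschitz near $\bar x$ and the remainder in* (A2) *is $O(|z|^2)$, then $\Delta_k\le\exp(-\varrho^k)$ for all large $k$. Here $\varrho>1$ may depend on the outcome.*

(c) *If $f_0$ is quadratic, $F$ is affine, $g$ is piecewise linear-quadratic and the minimizations are exact, then $\Delta_k=0$ for all large $k$.*

**The role of degeneracy.** If $G$ has a nonsingular derivative at $\bar y$, cycling through the reciprocals of its eigenvalues gives a superlinear rate by the Cayley–Hamilton theorem. This is the familiar mechanism of finite termination for gradient steps on quadratics [16]. Without strict complementarity, $G$ has several linear pieces whose matrices need not commute. A step that removes a component in one piece can send the iterate into another. Example 5.5 shows that this defeats every predetermined schedule. The main work below is to prove that finitely many strings of cycles nevertheless suffice to bring any point exactly to a zero of a piecewise linear $G$.

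**Earlier work.** Linear rates for ALM without constraint qualifications were obtained by Fernández and Solodov [10] for nonlinear programming and by Hang and Sarabi [12] for piecewise linear-quadratic $g$. Their second-order condition is weaker than ours.Nonpolyhedral extensions appear in [13, 23, 25]. In these works the superlinear conclusions require the penalty parameter to tend to infinity. Stabilized SQP attains a superlinear rate without constraint qualifications [9], but through quadratic subproblems built from second derivatives. Finite termination of ALM is classical for linear programs; see [3]. Theorem 1.1(c) and Example 5.2 extend it to quadratic programs.

The numbers $1-\zeta_i$ are Ritz values. Computing them from past gradients and sweeping through their reciprocals is Fletcher's idea [11], which extends that of Barzilai and Borwein [2]. The least-squares polynomial is that of Cabay and Jackson [7]. Other recent uses of long gradient steps improve the dependence on conditioning [1, 15] or give nearly linear rates under quartic growth [8].

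**Outline.** Section 2 proves that the cycles are stable whatever is drawn. Section 3 proves the termination theorem for piecewise linear mappings. Section 4 converts it into superlinear convergence. Section 5 verifies the assumptions in the main applications and describes the limits of the result.

## 2 Proximal point interpretation and stability of the cycles

The link between ALM and $G$ is estimate (2.19) of [23]. Whenever $P(y)\in\operatorname{int}\mathcal Y$ and $x\in\mathcal X$,

$$|c\nabla_yl_r(x,y)+G(y)|^2\le2c\big[l_r(x,y)-\min\nolimits_{\mathcal X}l_r(\cdot,y)\big].\tag{2.1}$$

This applies for all $y$ near $\bar y$, because $|P(y)-\bar y|\le|y-\bar y|$. Near $\bar y$, the multipliers therefore obey

$$y^{k+1}=y^k+t_ku^k,\qquad |u^k+G(y^k)|\le\tfrac12\min\{|u^k|,|u^k|^2\}.\tag{2.2}$$

We study (2.2) for any $G=I-P$ in which $P$ is the proximal mapping of a closed proper convex function. Both $P$ and $G$ are then firmly nonexpansive gradients of convex functions. Let $\gamma_j$ be the norm of the residual at the start of cycle $j$, and let $N_j$ be the first entry of that cycle's triple.

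**Theorem 2.1** (stability for arbitrary draws)**.** *Let $\bar y\in Z=G^{-1}(0)$, and suppose $\operatorname{dist}(y,Z)\le\kappa|G(y)|$ for $|y-\bar y|\le\rho$, where $\kappa\ge1$. There are $\delta>0$ and $C\ge1$, depending only on $m,\kappa,\rho$, such that the following hold for every sequence of triples and every run of* (2.2) *with $|y^0-\bar y|\le\delta$.*

(a) *All iterates satisfy $|y^k-\bar y|\le\rho$, and $0<t_k\le C$.*

(b) *Cycle $j$ has at most $N_j+C$ steps, and $\gamma_{j+1}\le\gamma_j/2$.*

(c) *The total length of all steps from the start of cycle $j$ onward is at most $C\gamma_j$. In particular, $y^k$ converges to a point of $Z$.*

**Proof.** Put $d_k=\operatorname{dist}(y^k,Z)$. Suppose for now that the iterates lie within $\rho'=\min\{\rho,1/(8\kappa^2)\}$ of $\bar y$. From (2.2),

$$|u^k|\le2|G(y^k)|\le2d_k,\qquad d_k\le\tfrac32\kappa|u^k|.\tag{2.3}$$

Firm nonexpansiveness gives $\operatorname{dist}^2(P(y^k),Z)\le d_k^2-|G(y^k)|^2$. A unit step consequently has

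$$d_{k+1}\le\sqrt{1-\kappa^{-2}}\,d_k+2d_k^2\le\theta d_k,\qquad\theta=1-1/(4\kappa^2).$$

During consecutive unit steps, $|u^{k+i}|\le3\kappa\theta^i|u^k|$. Hence $\tau\le12\kappa^3$, and the observation stage has length at most $12\kappa^3\gamma_j$.

Each sweep step has $0<t<2\tau$, so it multiplies the distance to $Z$ by at most $1+48\kappa^3$. There are at most $m$ such steps. Their total length and the resulting distance are thus at most a constant times $\gamma_j$. By the contraction just proved, the recovery stage has a bounded number of steps and length at most a constant times $\gamma_j$.

Summing over cycles with $\gamma_{j+1}\le\gamma_j/2$ gives (c). Since $\gamma_0\le2\delta$, choosing $(1+2C)\delta<\rho'$ justifies the provisional assumption by induction on $k$. □

## 3 Exact termination for piecewise linear residuals

Call a mapping $G$ on a Euclidean space a *tangent residual* if it is piecewise linear and both $G$ and $I-G$ are gradients of convex functions. Its cones of linearity can be taken full-dimensional. Their matrices are then symmetric with eigenvalues in $[0,1]$. Throughout this section, $G$ is a tangent residual. It may have nonisolated zeros.

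The first result says that unit steps eventually behave as if $G$ were linear. Its proof starts from two classical tools: monotonicity in the nonlinear power method (compare [6]) and the Kato–Temple inequality.

**Theorem 3.1** (form of the unit-step orbits)**.** *If $y_{k+1}=y_k-G(y_k)$ for all $k$, then*

$$y_k=e_0+\sum_{h=1}^{\ell}\mu_h^ke_h\quad\text{for all large }k,\tag{3.1}$$

*where $\ell\ge0$, $1>\mu_1>\cdots>\mu_\ell>0$, and $e_1,\dots,e_\ell$ are nonzero.*

**Proof.** We use induction on the dimension, with dimension zero being trivial. We may assume that no $y_k$ vanishes. Let $T=I-G=\nabla\psi$, where $\psi(y)=\frac12y\cdot T(y)$ is convex. Put

$$w_k=y_k/|y_k|,\qquad R_k=w_k\cdot T(w_k),\qquad\rho_k=|T(w_k)|.$$

The matrices of $T$ are positive semidefinite and $T(w_k)\ne0$, so $0<R_k\le\rho_k\le1$. Since $T(w_k)=\rho_kw_{k+1}$, convexity of $\psi$ gives

$$R_{k+1}-R_k\ge2(\rho_k-R_k)=\rho_k|w_{k+1}-w_k|^2.\tag{3.2}$$

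Thus $R_k$ increases to some $\mu\in(0,1]$.

Choose $\mu'<\mu$ so that no matrix $M$ of $T$ has an eigenvalue in $(\mu',\mu)$. Then $(M-\mu'I)(M-\mu I)$ is positive semidefinite. Evaluating this quadratic form at $w_k$, for a piece containing $w_k$, yields

$$(R_k-\mu')(\mu-R_k)\le\rho_k^2-R_k^2\le R_{k+1}-R_k.$$

Hence $\mu-R_k\to0$ geometrically. By (3.2) and $\rho_k\ge R_0$, the series $\sum|w_{k+1}-w_k|$ converges. Therefore $w_k$ tends to a unit vector $e$ with $T(e)=\mu e$.

Every piece containing $e$ has $Me=\mu e$, and its matrix leaves $e^\perp$ invariant by symmetry. Let $T_1$ be the directional derivative of $T$ at $e$, restricted to $e^\perp$. For some $\varepsilon>0$,

$$T(ae+z)=\mu ae+T_1(z)\quad\text{whenever }z\perp e,\ |z|\le\varepsilon a.\tag{3.3}$$

This identity shows that $T_1$ and $I-T_1$ are gradients of convex functions on $e^\perp$ near the origin, and so everywhere by homogeneity.

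Write $y_k=a_ke+z_k$ with $z_k\perp e$. For large $k$, (3.3) gives $a_{k+1}=\mu a_k$ and $z_{k+1}=T_1(z_k)$. By induction, $z_k$ has the form (3.1). Since $z_k=o(\mu^k)$, its constant term is zero and all its bases are less than $\mu$. Adding $a_ke$ proves (3.1). □

A *string* is a finite sequence of triples, possibly empty. Consider executing its cycles with stages 1 and 2 only. Call the execution *regular* if every cycle with $q\ge1$ passes the tests, and every cycle ends with a residual of norm strictly less than half its initial norm. A regular execution agrees with the full algorithm, since no recovery is needed.

A string *clears* $y$ if its execution from $y$, with exact residuals $u=-G$, is regular and ends at a zero of $G$.

**Theorem 3.2** (finitely many strings suffice)**.** *For each tangent residual on $\mathbb R^m$ there is a finite set $\mathcal W$ of strings, each with at most $m$ triples, such that every point is cleared by some member of $\mathcal W$.*

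**Proof.** Suppose not. Enumerate the strings with at most $m$ triples, and choose $y^\nu$ that is cleared by none of the first $\nu$. We will find one such string that clears infinitely many $y^\nu$, a contradiction.

*Step 1: separating scales.* After passing to a subsequence, write

$$y^\nu=\sum_{i=1}^m\varepsilon_i^\nu b_i,\qquad\varepsilon_i^\nu>0,\qquad\varepsilon_{i+1}^\nu/\varepsilon_i^\nu\to0.\tag{3.4}$$

To obtain this, let $b_1$ be a limit of $y^\nu/|y^\nu|$, put $\varepsilon_1^\nu=y^\nu\cdot b_1$, and repeat with the remainder in $b_1^\perp$. If the remainder vanishes along a subsequence, fill the list with zero vectors.

We track such lists by lexicographic differentiation, in the spirit of [17]. Choose finitely many linear forms whose kernels divide $\mathbb R^m$ into closed chambers on which $G$ is linear. Let $\sigma(b_1,\dots,b_i)$ assign to each form $a$ the sign of the first nonzero number among $a(b_1),\dots,a(b_i)$, or zero if there is none. This is the sign pattern of the $i$th partial sum in (3.4) for large $\nu$.

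Say that a chamber *fits* a list if its signs agree with all nonzero entries of that pattern. Such a chamber exists. It contains the corresponding sums for large $\nu$, and it fits every initial part of the list.

Let $G_\sigma$ be the directional derivative of $G$ at a point with sign pattern $\sigma$. It depends only on $\sigma$. It is again a tangent residual, being positively homogeneous and equal near the origin to a translate of $G$. Put

$$v_i=G_{\sigma(b_1,\dots,b_{i-1})}(b_i).$$

If a chamber with matrix $H$ fits $(b_1,\dots,b_i)$, then $v_i=Hb_i$. Therefore

$$G(y^\nu)=\sum_{i=1}^m\varepsilon_i^\nu v_i\quad\text{for large }\nu.\tag{3.5}$$

A step with $t$ independent of $\nu$ thus preserves the form (3.4), replacing each $b_i$ by $b_i-tv_i$.

Define the *depth* $d$ to be the first index with $v_d\ne0$, or $m+1$ if there is none. At depth $m+1$, the residual vanishes for large $\nu$. At depth $d\le m$, no step changes $b_1,\dots,b_{d-1}$. The entry $b_d$ then evolves under the fixed tangent residual $\Gamma=G_{\sigma(b_1,\dots,b_{d-1})}$.

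It suffices to find one triple that, along a subsequence, is executed regularly, has stepsizes independent of $\nu$, and increases the depth. At most $m$ repetitions will then produce the required string.

*Step 2: the observation stage.* Let $b_i(k)$ be the entries after $k$ unit steps. The pattern $\sigma(b_1(k),\dots,b_i(k))$ is eventually constant in $k$, by induction on $i$. Indeed, once the pattern of the preceding entries is constant, $b_i(k)$ follows an orbit of a fixed tangent residual. It then has the form (3.1), on which every linear form has an eventually constant sign.

Consequently there are $k_0$ and a chamber, with matrix $H$, that fits $(b_1(k),\dots,b_m(k))$ for all $k\ge k_0$. Increasing $k_0$ if necessary, we have

$$b_d(k)=e_0+\sum_{h=1}^\ell\mu_h^ke_h\quad(k\ge k_0),\qquad He_0=0,\quad He_h=(1-\mu_h)e_h.\tag{3.6}$$

The eigenvector equations follow by comparing coefficients in $b_d(k+1)=(I-H)b_d(k)$.

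If $\ell=0$, take $N\ge\max\{k_0,m\}$ and $q=0$. This increases the depth. By (3.5), the ratio of final to initial residual norms tends to zero as $\nu\to\infty$, so the execution is regular for large $\nu$. Assume from now on that $\ell\ge1$.

*Step 3: the tests.* We choose $N$ large, with $N>k_0+m$, and afterward let $\nu$ be large. For each $k\le N$,

$$u_k/\varepsilon_d^\nu\to-\Gamma(b_d(k))\ne0.\tag{3.7}$$

The limit is nonzero because otherwise $b_d(k)$ would stay fixed from then on, contrary to $\ell\ge1$.

The iterates numbered $k_0,\dots,N$ lie in the chosen chamber. Hence $u_{k+1}=(I-H)u_k$ for $k_0\le k<N$. Let $\Sigma$ be the set of eigenvalues of $I-H$ on whose eigenspaces $u_{k_0+1}$ has nonzero projection. Since that vector lies in the range of $H(I-H)$, we have $\Sigma\subset(0,1)$. The same set then applies to each of $u_{k_0+1},\dots,u_N$. By (3.6) and (3.7), it contains $\mu_1,\dots,\mu_\ell$. Pass to a subsequence on which $\Sigma$ is constant.

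Take $p=|\Sigma|$. A Vandermonde determinant shows that $u_{N-p},\dots,u_{N-1}$ are independent. The polynomial $\prod_{\mu\in\Sigma}(\zeta-\mu)$ makes the least-squares error zero, so it is the polynomial that the algorithm computes. Take $q$ such that $\zeta_q=\mu_1$.

By (3.6), $|\Gamma(b_d(k))|$ is asymptotic to a positive multiple of $\mu_1^k$. Consider the quotient with index $\lfloor N/2\rfloor$ in the definition of $\tau$. Its limit as $\nu\to\infty$ tends to $1/(1-\mu_1)$ as $N\to\infty$. Thus $2\tau>1/(1-\mu_1)$ for large $N$ and then large $\nu$. All the tests are passed.

*Step 4: the sweep.* As long as $\Gamma$ agrees with $H$ at the $d$th entry, the step associated with a root $\zeta$ leaves $e_0$ alone and multiplies the coefficient of $e_h$ by $(\mu_h-\zeta)/(1-\zeta)$. The roots are used in increasing order and include every $\mu_h$. The successive entries would therefore have the form

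$$e_0+\sum_{h=1}^{\ell'}\beta_h\mu_h^Ne_h,\qquad 0\le\ell'\le\ell,\quad\beta_h>0.\tag{3.8}$$

The numbers $\beta_h$ belong to a finite set determined by the spectrum of $H$, independently of $N$ and $\nu$.

We can therefore have chosen $N$ so large that every vector (3.8) has the sign pattern $\sigma(e_0,\dots,e_{\ell'})$. Each nonzero sign in that pattern is also the eventual sign on $b_d(k)$. The chosen chamber consequently fits $(b_1,\dots,b_{d-1})$ followed by (3.8). Thus $\Gamma$ does agree with $H$ at each of these entries, and (3.8) holds throughout the sweep by induction.

The final entry is $e_0$, with $\Gamma(e_0)=He_0=0$. The depth has increased, and regularity follows from (3.5) as in Step 2. □

The least-squares problems in this proof can be arbitrarily ill-conditioned. The finiteness of $\mathcal W$ nevertheless gives an estimate that is uniform in the starting point. Call an execution *$\eta$-perturbed* if its residuals satisfy $|u+G(y)|\le\eta$ at every iterate.

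**Corollary 3.2.1** (uniform tolerance to errors)**.** *There are $\alpha>0$ and $\eta_0>0$ with the following property. For $|y|\le1$ and $0\le\eta\le\eta_0$, there is a string in $\mathcal W$ whose $\eta$-perturbed executions from $y$ are all regular and end with $|u|\le\eta^\alpha$.*

**Proof.** Set $E_W(y,\eta)=1$ if some $\eta$-perturbed execution of $W$ from $y$ is not regular. Otherwise let $E_W(y,\eta)$ be the supremum of $\min\{1,|u|\}$ over the final residuals. Put

$$E(\eta)=\sup_{|y|\le1}\ \min_{W\in\mathcal W}E_W(y,\eta).$$

Theorem 3.2 gives $E(0)=0$.

Let $y^\nu\to y$ and $\eta_\nu\to0$, and choose $W\in\mathcal W$ that clears $y$. The tests and the inequalities defining regularity are open conditions on the residuals. Where the tests hold, the stepsizes are continuous, since the least-squares problem has full rank and the roots are simple. Induction over the finitely many steps shows that $E_W(y^\nu,\eta_\nu)\to0$. Compactness of the unit ball now gives $E(\eta)\to0$ as $\eta\searrow0$.

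Because $\mathcal W$ is finite and $G$ is piecewise linear, $E$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to zero at $0^+$ is bounded there by a positive power of the variable [5, Chapter 2]. Hence $E(\eta)\le\eta^\alpha<1$ for some $\alpha>0$ and all small $\eta$. □

## 4 Superlinear convergence under strong variational sufficiency

We return to a general proximal residual $G$. When $Z$ is not a singleton, the limit of the iterates depends on future draws, and so does the relevant tangent residual. The proof therefore separates a deterministic statement from a probabilistic one that makes no reference to the limit.

**Theorem 4.1** (superlinear dual convergence)**.** *In the setting of Theorem 2.1, suppose that for each $\hat y\in Z$ with $|\hat y-\bar y|\le\rho$ there is a piecewise linear $\widehat G$ such that*

$$G(\hat y+v)=\widehat G(v)+o(|v|).\tag{4.1}$$

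*Draw the triples as in Section 1, let each residual be a deterministic function of the history, and let $\hat y=\lim y^k$. Then, with probability one:*

(a) *$|y^k-\hat y|^{1/k}\to0$.*

(b) *If the remainders in* (4.1) *are $O(|v|^2)$, then $|y^k-\hat y|\le\exp(-\varrho^k)$ for some $\varrho>1$ and all large $k$.*

(c) *If the remainders vanish for small $v$ and $u^k=-G(y^k)$, the method terminates.*

**Proof.** First fix an arbitrary run with limit $\hat y$. We may suppose that it does not terminate. The mappings $\widehat G$ and $I-\widehat G$ are locally uniform limits of gradients of convex functions, so $\widehat G$ is a tangent residual. Let $K$ bound the numbers $N$ occurring in its set $\mathcal W$.

By Theorem 2.1, the start of cycle $j$ is within $C\gamma_j$ of $\hat y$. Every possible continuation from that point stays within $2C\gamma_j$ of $\hat y$, and by (2.3) its residuals have norm at most $4C\gamma_j$.

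Translate $\hat y$ to the origin and divide points and residuals by $C\gamma_j$. This does not affect the stepsize rule. By (2.2) and (4.1), every continuation becomes an $\eta_j$-perturbed run for $\widehat G$ from the unit ball, where

$$\eta_j=8C\gamma_j+\frac1{C\gamma_j}\sup_{|v|\le2C\gamma_j}|G(\hat y+v)-\widehat G(v)|\ \longrightarrow\ 0.$$

In case (b), $\eta_j=O(\gamma_j)$. In case (c), we can take $\eta_j=0$ for large $j$.

Apply Corollary 3.2.1 and pad the resulting string to length $m$. Extra cycles only reduce the residual. We conclude that, for every large $j$, some string of $m$ triples with $N\le K$ would, if drawn next, produce

$$\gamma_{j+m}\le C\eta_j^\alpha\gamma_j.\tag{4.2}$$

The bound $K$ depends on the run but not on $j$.

Now group the cycles into consecutive blocks of $m$. Fix an integer $K\ge m$ and a function $\chi$ from the countable family

$$\chi(\gamma)=\gamma/M,\qquad\chi(\gamma)=\gamma^{1+1/M}\quad(M=2,3,\dots),\qquad\chi(\gamma)=0.$$

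Call block $b$ *successful* if $\gamma_{(b+1)m}\le\chi(\gamma_{bm})$. Call it *favorable* if some string of $m$ triples with $N\le K$ would make it successful.

Whether a block is favorable is determined by the earlier draws. Each of the finitely many eligible strings has probability at least some $\omega_K>0$, which does not depend on $\chi$. Let $X_b$ be the indicator that block $b$ is successful or unfavorable. Its conditional expectation given the earlier draws is at least $\omega_K$. The strong law for bounded martingale differences gives

$$\liminf_{B\to\infty}\frac1B\sum_{b<B}X_b\ge\omega_K\tag{4.3}$$

almost surely, simultaneously for all $K$ and $\chi$. Also, the first $j$ cycles almost surely contain $O(j)$ steps, by Theorem 2.1(b) and the finite mean of $N$.

Fix a nonterminating run with these properties, and take its $K$ from the first part of the proof. For every $M$, (4.2) makes all late blocks favorable for $\chi(\gamma)=\gamma/M$. Since $\gamma_j$ is decreasing, (4.3) gives

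$$\limsup_{b\to\infty}b^{-1}\log\gamma_{bm}\le-\omega_K\log M.$$

Letting $M\to\infty$ and using Theorem 2.1(c) proves (a).

In case (b), all late blocks are favorable for $\chi(\gamma)=\gamma^{1+1/M}$ once $1/M<\alpha$. By (4.3), $\log(1/\gamma_{bm})$ then grows at least geometrically in $b$, which proves (b).

In case (c), all late blocks are favorable for $\chi=0$. By (4.3) one of them succeeds, contradicting nontermination. □

It remains to derive (4.1) from a property of the model function.

**Theorem 4.2** (model support for the expansion)**.** *Under strong variational sufficiency and* (A2), *the mapping $G$ in* (1.3) *satisfies* (4.1) *at every $\hat y\in Z$ near $\bar y$. The remainder is $O(|v|^2)$ under the data assumptions of Theorem 1.1*(b). *It vanishes locally under those of Theorem 1.1*(c).

**Proof.** With $w=\nabla g^r(F(x)+y/r)$, differentiation of (1.1) gives

$$\nabla_xl_r(x,y)=\nabla_xL(x,w),\qquad\nabla_yl_r(x,y)=(w-y)/r.$$

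Let $x(y)$ minimize $l_r(\cdot,y)$ over $\mathcal X$. It is Lipschitz near $\bar y$, by strong convexity and the Lipschitz dependence of $\nabla_xl_r$ on $y$. For $\hat y\in Z$ near $\bar y$ we have $x(\hat y)=\bar x$. In particular, $x(y)$ is interior to $\mathcal X$ for $y$ near $\bar y$.

Put $A=\nabla F(\bar x)$ and $Q=\nabla^2_{xx}L(\bar x,\hat y)$. By (A2),

$$\nabla_xl_r(\bar x+\xi,\hat y+v)=\Phi(\xi,v)+o(|\xi|+|v|),\qquad\Phi(\xi,v)=Q\xi+A^*D(A\xi+v/r).$$

The mapping $\Phi$ is piecewise linear. As a limit of difference quotients, it is strongly monotone in $\xi$ with modulus $s$. Hence $\Phi(\xi,v)=0$ has a unique solution $\xi(v)$, which is Lipschitz in $v$. Its graph is a finite union of polyhedral cones, so it is piecewise linear [24, 2.48].

Since $x(\hat y+v)-\bar x=O(|v|)$, we have $\Phi(x(\hat y+v)-\bar x,v)=o(|v|)$. Strong monotonicity gives $x(\hat y+v)=\bar x+\xi(v)+o(|v|)$. By (2.1), $G(y)=-c\nabla_yl_r(x(y),y)$. Therefore (4.1) holds with

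$$\widehat G(v)=\frac cr\Big[v-D\big(A\xi(v)+v/r\big)\Big].\tag{4.4}$$

Under the assumptions of Theorem 1.1(b), every remainder in this calculation is quadratic. Under those of Theorem 1.1(c), $\nabla g^r$ is piecewise affine [24, 12.30] and every remainder vanishes locally. □

**Proof of Theorem 1.1.** Choose $\rho$ so small that (2.1), (A1) and Theorem 4.2 apply within distance $\rho$ of $\bar y$. Theorems 2.1 and 4.1 give the assertions about the stepsizes and $y^k$. Strong convexity and (1.4) give $|x^{k+1}-x(y^k)|=O(|u^k|)$. Together with (2.3) and the Lipschitz continuity of $x(\cdot)$, this yields $|x^{k+1}-\bar x|=O(|y^k-\hat y|)$. All three conclusions pass to $\Delta_k$, after a slight decrease of $\varrho$ in (b). □

Randomization can be avoided in cases (b) and (c) if trial steps may be discarded.

**Corollary 4.2.1** (a deterministic version with trials)**.** *In round $b$, try from the current multiplier every string of $m$ triples with $N\le m+b$, and keep one with the smallest final residual. Let $y^0$ be close enough to $\bar y$. Under the assumptions of Theorem 1.1*(b), *the retained iterates converge R-superlinearly in the total number of subproblems solved, discarded trials included. Under those of Theorem 1.1*(c), *the procedure terminates.*

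**Proof.** The retained iterates form a run to which (4.2) applies. Once $m+b\ge K$, the string in (4.2) is among those tried. This gives termination in case (c), and errors at most $\exp(-\varrho^b)$ in late rounds in case (b). By Theorem 2.1(b), the first $b$ rounds solve $O(b^{m+2})$ subproblems. □

## 5 Superlinear convergence examples and conclusions

The growth condition in [23, (3.11)] says that $\widehat h(y)\le\max\widehat h-\beta\operatorname{dist}^2(y,Z)$ near $\bar y$, for some $\beta>0$. It implies (A1). Indeed, $-G(y)/c$ is a supergradient of $\widehat h$ at $P(y)$, so

$$\beta\operatorname{dist}^2(P(y),Z)\le c^{-1}|G(y)|\operatorname{dist}(P(y),Z).$$

Thus $\kappa=1+1/(\beta c)$ will do. By [23, Example 5.1], the growth condition holds under strong variational sufficiency whenever $g$ is fully amenable at $F(\bar x)$.

**Example 5.1** (piecewise linear-quadratic modeling)**.** *If $g$ is piecewise linear-quadratic, Theorem 1.1 applies under strong variational sufficiency alone. For classical nonlinear programs with $\mathcal C^2$ data, the strong second-order sufficient condition therefore gives almost sure local R-superlinear convergence at every fixed $r>\bar r$.*

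**Detail.** Such a function is fully amenable, which gives (A1). The mapping $\nabla g^r$ is piecewise affine [24, 12.30], so (A2) holds with a remainder that vanishes locally. □

**Example 5.2** (global termination in convex quadratic programming)**.** *Let $f_0$ be convex quadratic, $F$ affine and $g$ piecewise linear-quadratic. Suppose that the first-order conditions have a solution. Take any $r>0$, with $c=r$, $\mathcal X=\mathbb R^n$ and exact minimization. Then, from any $y^0$, the method almost surely reaches a primal-dual solution in finitely many iterations.*

**Detail.** The dual function $h(y)=\inf_xL(x,y)-g^*(y)$ is concave and piecewise linear-quadratic [24, 11.14]. Convex duality gives

$$\min_xl_r(x,y)=\max_{y'}\big\{h(y')-\tfrac1{2r}|y'-y|^2\big\}.$$

The minimum is attained, since $l_r(\cdot,y)$ is convex, piecewise linear-quadratic and bounded below [24, 11.16]. For any minimizer $x$, the function $l_r(x,\cdot)$ majorizes the right side and touches it at $y$, so their gradients agree. Thus $u^k=-G(y^k)$, where $G$ is now the proximal residual of $-rh$.

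This $G$ is piecewise affine. By Robinson's theorem [20], there are $\kappa$ and $\rho$ such that $\operatorname{dist}(y,Z)\le\kappa|G(y)|$ whenever $|G(y)|\le\rho$. The error bound therefore holds on the ball of radius $\rho$ around every point of $Z$.

Every recovery stage ends, because exact proximal point iterations have residuals tending to zero. Hence $\gamma_j\to0$, and some cycle starts within the distance $\delta$ of Theorem 2.1 from $Z$. Apply Theorem 4.1(c) from the first such cycle. At termination both partial gradients of $l_r$ vanish, which is equivalent to the first-order conditions. □

**Example 5.3** (second-order cone constraints)**.** *Let $g$ be a separable sum of piecewise linear-quadratic functions and indicators of second-order cones. Suppose that no cone block of $F(\bar x)$ is zero. Under strong variational sufficiency,* (A1) *holds, and* (A2) *holds with a quadratic remainder.*

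**Detail.** Full amenability follows from [23, Example 5.3 and (5.2)]. On a cone block, $\nabla g^r=r(I-\Pi)$ for the projection $\Pi$ onto the cone. At $z=(z_1,z')$ with $z'\ne0$,

$$\Pi(z)=\tfrac12\sum_{\pm}\max\{z_1\pm|z'|,0\}\,\big(1,\pm z'/|z'|\big).$$

If $z'=0\ne z_1$, then $\Pi$ is locally linear. So $\Pi$ has a piecewise linear expansion with quadratic remainder at every nonzero point. Each cone block of $F(\bar x)+\hat y/r$ is nonzero, because it projects onto the corresponding block of $F(\bar x)$. □

**Example 5.4** (semidefinite constraints)**.** *Let $g$ be the indicator of the positive semidefinite cone. Suppose that strong variational sufficiency holds and that $F(\bar x)+\bar y$ is nonsingular. Then* (A1) *holds, and* (A2) *holds with a quadratic remainder. The multiplier need not be unique.*

**Detail.** Here $\nabla g^r$ is $r$ times the projection onto the negative semidefinite cone. That projection is analytic near the nonsingular matrix $F(\bar x)+\bar y/r$. This gives (A2), and the implicit function theorem makes $G$ a $\mathcal C^1$ mapping near $\bar y$.

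By strict complementarity, $Z$ agrees locally with $\bar y+V$, where

$$V=\{v\mid A^*v=0,\ vF(\bar x)=0\}.$$

For (A1), it suffices to show $\ker\nabla G(\bar y)\subset V$. Strong convexity in $x$, concavity in $y$, and $l_r(\bar x,y)\le l_r(\bar x,\bar y)$ give

$$s|x(y)-\bar x|^2\le l_r(x(y),\bar y)-l_r(x(y),y)\le c^{-1}G(y)\cdot(y-\bar y).$$

If $\nabla G(\bar y)v=0$, this forces $\xi(v)=0$. Then (4.4) and $\Phi(0,v)=0$ yield $D(v/r)=v$ and $A^*v=0$.

In a common eigenbasis of $F(\bar x)$ and $\bar y$, the mapping $v\mapsto D(v/r)$ fixes the block belonging to $\ker F(\bar x)$ and multiplies every other entry by a number in $[0,1)$. Hence $vF(\bar x)=0$. □

The last example shows that stepsizes fixed in advance cannot replace the rule, even if they are tailored to the problem.

**Example 5.5** (failure of every predetermined schedule)**.** *Let $a_1,\dots,a_5$ be equally spaced unit vectors in $\mathbb R^2$, and take*

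$$f_0(x)=\tfrac12|x|^2,\qquad F(x)=x,\qquad g(z)=\tfrac12\sum_{i=1}^5\max\{a_i\cdot z,0\}^2.$$

*The unique primal-dual solution is $(0,0)$, and strong variational sufficiency holds at every positive level. Yet for each $r>0$ there is $\theta>0$ with the following property. For every real sequence $r'_k$, the exact method* (1.2) *with $\mathcal X=\mathbb R^2$ has a ray of starting multipliers on which $|y^k|\ge\theta^k|y^0|$ for all $k$.*

**Detail.** Let $v$ attain the minimum defining $g^r(x^{k+1}+y^k/r)$. The optimality conditions give $x^{k+1}=-\nabla g(v)$ and

$$y^k=(1+r)\nabla g(v)+rv,\qquad y^{k+1}=(1+r-r_k')\nabla g(v)+(r-r_k')v.\tag{5.1}$$

Conversely, every $v$ gives a valid step in this way.

We claim that there is $C_0$ such that, whenever $\alpha^2+\beta^2=1$, every $y$ has a preimage of norm at most $C_0|y|$ under $U=\alpha\nabla g+\beta I$. By compactness, it suffices to prove this locally in $(\alpha,\beta)$.

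Suppose first that $U$ has no nonzero root. It commutes with rotation through $72^\circ$, so its winding number is congruent to $1$ modulo $5$. It is therefore onto, and $|U(v)|/|v|$ is bounded away from zero. Both facts persist for nearby parameters.

Now suppose that $U$ has a nonzero root. The mapping $\nabla g$ is linear on ten sectors of angle $36^\circ$, of two alternating types. Its eigenvalues along and across the bisector are

$$\Big(\tfrac{7-\sqrt5}4,\ \tfrac{5+\sqrt5}4\Big)\quad\text{on one type},\qquad\Big(\tfrac{3+\sqrt5}4,\ \tfrac{5-\sqrt5}4\Big)\quad\text{on the other}.$$

A root must lie on a bisector, so $-\beta/\alpha$ is the first number in one of these pairs. On the five sectors of the other type, $U$ is invertible, and its transverse eigenvalue has $2+\sqrt5$ times the absolute value of its radial one. Since $(2+\sqrt5)\tan18^\circ>\tan36^\circ$, their images cover the plane with overlap. This too persists for nearby parameters, which proves the claim.

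The coefficient pair in the second equation of (5.1) has norm at least $1/\sqrt2$. Hence there is $\theta>0$ such that, whatever $r'_k$ is, every $y^{k+1}$ has a predecessor with $\theta|y^k|\le|y^{k+1}|$. Working backward and rescaling gives, for each finite horizon, a unit starting vector with $|y^k|\ge\theta^k$ up to that horizon. A cluster point of these starting vectors satisfies the inequality for all $k$, by continuity. Positive homogeneity gives the ray. □

**Scope.** The results are asymptotic. The proof of Theorem 3.2 gives no bound on the observation lengths, so we have no estimate of $\varrho$ or of when the superlinear phase begins. Condition (A2) can fail for semidefinite constraints without strict complementarity, and for fully amenable functions with degenerate representations. Those cases are not settled here, nor are problems without the error bound (A1). Within (A1), (A2) and strong variational sufficiency, superlinear convergence of ALM requires neither a growing penalty parameter nor a change in the direction of the multiplier update.
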